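# On the Optimal Trade-off Between First-Order and Linear Minimization Oracles for Active-Hull Methods on Sets with Decaying Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_y f(Ay)+g(y)$, where $f$ is convex, $(M,\nu)$-Hölder smooth and accessed by a first-order oracle (FO), and $g$ is convex and accessed by a linear minimization oracle (LMO). The Kolmogorov widths of $A(\operatorname{dom}g)$ are bounded by a known sequence $D_1\ge D_2\ge\cdots$ that decays at most polynomially. In Euclidean spaces of high dimension, and counting oracle calls only, we show that the optimal worst-case error of deterministic active-hull methods with $N$ FO calls and $K$ LMO calls has order

$$M\Big(\frac{D_K}{\sqrt K}\Big)^{1+\nu}+\frac{M}{N^{(1+3\nu)/2}}\Big(\min_{k\le \min\{N,K\}}\sqrt k\,D_k\Big)^{1+\nu}.$$

For $D_k=Dk^{-s}$, one such method can be optimal for both oracles if and only if $s\le 1/2$ or $\nu=1$. In the remaining cases the formula gives the whole trade-off curve. We also find the optimal error when the subspaces that realize the widths are disclosed. The trade-off then disappears.

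## 1 Introduction

We are concerned with the problem

$$p^*:=\min_{y\in\mathbb R^n}\ \{p(y):=f(Ay)+g(y)\}.\tag{P}$$

Here $A:\mathbb R^n\to\mathbb R^d$ is linear, $g$ is proper, closed and convex, and all norms are Euclidean. The function $f:\mathbb R^d\to\mathbb R$ is convex and $(M,\nu)$-Hölder smooth with $M>0$ and $\nu\in[0,1]$:

$$f(x)-f(z)-\langle\zeta,x-z\rangle\le \frac{M}{1+\nu}\|x-z\|^{1+\nu},\qquad\forall\,x,z\in\mathbb R^d,\ \zeta\in\partial f(z).\tag{1.1}$$

The FO returns the value and a subgradient of $f$ at any point of $\mathbb R^d$. Let $\mathcal Z:=A(\operatorname{dom}g)$. We make three assumptions.

- **(A1)** For every $\lambda\in\mathbb R^n$, the function $\langle\lambda,\cdot\rangle+g$ has a minimizer, and the LMO returns one.
- **(A2)** For every $k\ge1$ there is a linear subspace $E_k$ with $\dim E_k<k$ such that $\operatorname{dist}(z-z',E_k)\le D_k$ for all $z,z'\in\mathcal Z$.
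- **(A3)** The sequence $D_k$ is positive and nonincreasing, and $k^\beta D_k$ is nondecreasing for some $\beta\ge0$.

Thus $D_1$ bounds the diameter of $\mathcal Z$, and $D_k$ bounds the Kolmogorov $(k-1)$-width of $\mathcal Z-\mathcal Z$.

An *$(N,K)$-method* is a deterministic algorithm that receives $A$, $M$, $\nu$, the sequence $(D_k)$ and a point $y_0\in\operatorname{dom}g$. It makes at most $N$ FO calls and $K$ LMO calls. Its output lies in the *active hull*, which is the convex hull of $y_0$ and the LMO returns. It may evaluate $g$ on the active hull, which gives no information when $g$ is an indicator. All other computation is free. An *informed* method also receives the subspaces $E_k$.

Let $\mathcal E(N,K)$ be the smallest gap $p(\bar y)-p^*$ that an $(N,K)$-method can guarantee over all dimensions, instances and valid oracles. Define $\mathcal E_{\rm inf}(N,K)$ in the same way for informed methods.

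The case $D_k\equiv D$, in which only the diameter is bounded, is well understood. Lan [3] introduced active-hull methods and proved LMO lower bounds for $\nu\in\{0,1\}$. Methods that are optimal for both oracles were found for $\nu=1$ in [4] and for $\nu=0$ in [5, 6]. Ouyang and Squires [7] obtained the optimal FO count for intermediate $\nu$. Zhao [1] determined the optimal LMO count for every $\nu$, and then showed in [2] that both counts are attained together:

$$\mathcal E(N,K)\asymp MD^{1+\nu}\big(K^{-(1+\nu)/2}+N^{-(1+3\nu)/2}\big).\tag{1.2}$$

The hard set in [1, 3] is a regular simplex, whose widths hardly decay. Many sets accessed through an LMO are much thinner. For example, the hull of the ReLU$^j$ neurons on a domain in $\mathbb R^\ell$ has $L_2$ widths $O(k^{-(2j+1)/(2\ell)})$ [11].

Several results exploit such structure. For least squares with a known target and unconstrained coefficients, the orthogonal greedy algorithm converges at the entropy rate of the dictionary [10]. Gladin [9] runs a cutting-plane method in a subspace discovered from subgradients. Closest to our setting, Halbey, Welzel and Pokutta [8] use both oracles and obtain counts that are logarithmic in the accuracy but polynomial in the ambient dimension. These works leave the following question open.

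> *When the widths decay, which pairs $(N,K)$ suffice, and can one method still be optimal for both oracles?*

We answer it up to constant factors. Put $m:=\min\{N,K\}$ and

$$\Phi(N,K):=M\Big(\frac{D_K}{\sqrt K}\Big)^{1+\nu}+\frac{M\,B_m^{1+\nu}}{N^{(1+3\nu)/2}}.\tag{1.3}$$

**Theorem 1.1.** *Assume (A1)–(A3). For all $\nu\in[0,1]$ and all integers $N,K\ge1$, the following hold up to factors that depend only on $\beta$.*

1. *$\mathcal E(N,K)\asymp\Phi(N,K)$ with $B_m:=\min_{1\le k\le m}\sqrt k\,D_k$.*
2. *$\mathcal E_{\rm inf}(N,K)\asymp\Phi(N,K)$ with $B_m:=D_m$.*

For constant $D_k$, both parts reduce to (1.2). Otherwise the second term in part 1 can couple the two budgets. For instance, take $\nu=0$, $D_k=D/k$ and $\kappa:=MD/\varepsilon$. Up to constants, accuracy $\varepsilon$ can be guaranteed exactly when

$$K\gtrsim\kappa^{2/3},\qquad N\gtrsim\kappa,\qquad NK\gtrsim\kappa^2 .$$

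So a method with the fewest LMO calls needs $\kappa^{4/3}$ FO calls, and a method with the fewest FO calls needs $\kappa$ LMO calls. An informed method needs only $\kappa^{2/3}$ calls of each kind, while (1.2) gives $\kappa^2$ of each.

Section 2 proves the lower bounds. Section 3 constructs a method that reduces the gap by a constant factor, and Section 4 restarts it. We use throughout that, by (A3), both choices of $B_m$ satisfy

$$D_m\le B_m\le\sqrt m\,D_m,\qquad B_{m'}\le(m/m')^\beta B_m\quad\text{for }m'\le m.\tag{1.4}$$

The constants $C_0,C_1,\dots$ and those hidden in $O(\cdot)$ depend only on $\beta$.

## 2 A Lower Bound

**Theorem 2.1.** *In both parts of Theorem 1.1, the optimal error is at least $c\,\Phi(N,K)$, where $c>0$ depends only on $\beta$. This holds already when $A=I$ and $g$ is an indicator function.*

*Proof.* It suffices to bound the error from below by each term of (1.3).

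**The first term.** Zhao [1, Theorem 2.1] gives an instance on a simplex of diameter $D$ in $\mathbb R^{2K+2}$ on which every active-hull method with $K$ LMO calls has error at least $\frac1{10}MD^{1+\nu}(K+1)^{-(1+\nu)/2}$. The bound does not depend on what the method knows. Take $D=D_{2K+2}\ge4^{-\beta}D_K$. Then (A2) holds with $E_k=\{0\}$ for $k\le2K+2$, and with the whole space for larger $k$.

**The objective for the second term.** Let $T:=N+1$, $h>0$, $\gamma:=h/(2T)$ and $\eta:=\gamma/3$. For orthonormal vectors $e_1,\dots,e_T$, define

$$F(x):=\max_{j\le T}\{-\langle e_j,x\rangle-(j-1)\gamma\},\qquad F_\eta(x):=\min_{x'}\Big\{F(x')+\frac{\|x'-x\|^2}{2\eta}\Big\}.$$

Since $F$ is convex and 1-Lipschitz, we have $F-\eta/2\le F_\eta\le F$ and

$$\|\nabla F_\eta(x)-\nabla F_\eta(x')\|\le\min\{2,\|x-x'\|/\eta\}\le2\eta^{-\nu}\|x-x'\|^\nu .$$

Hence $f:=\frac M2\eta^\nu F_\eta$ satisfies (1.1).

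Start the method at $y_0=0$. When it makes its $j$-th FO query $x_j$, choose $e_j$ orthogonal to $x_1,\dots,x_j$ and to the earlier $e_i$. When it stops, choose the remaining vectors, including $e_T$, orthogonal also to its output $\bar y$.

On the ball of radius $\gamma/2$ about $x_j$, piece $j$ of $F$ dominates all later pieces. The proximal point at $x_j$ of the maximum of the first $j$ pieces lies within $\eta<\gamma/2$ of $x_j$. By convexity it is also the proximal point of $F$. So the $j$-th answer is determined by $e_1,\dots,e_j$, and the construction is consistent.

Put $w_j:=h(e_1+\dots+e_j)$ and $w_0:=0$. Then $F_\eta(w_T)\le-h$, while $F_\eta(\bar y)\ge-N\gamma-\eta/2\ge-h/2$. Whenever $w_T$ is feasible, it follows that

$$f(\bar y)-p^*\ge\frac M4\,h\,\eta^\nu\ge\frac{M\,(h\sqrt T)^{1+\nu}}{24\,T^{(1+3\nu)/2}}.\tag{2.1}$$

**The set in part 1.** Work in dimension $2N+K+2$, and choose each $e_j$ orthogonal to all earlier LMO queries as well. Keep a list of vertices, initially $\{w_0\}$. If an LMO query arrives after exactly $j$ FO calls, add $w_j$ to the list and return the listed minimizer of smallest index. At the end, add $w_T$ and let $\mathcal Z$ be the convex hull of the list.

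A vertex that is added after this query has the same inner product with it as $w_j$. Therefore every answer is correct for $\mathcal Z$.

It remains to check (A2). The list has at most $m+1$ nonzero vertices, so for $k\ge m+2$ we take $E_k=\operatorname{span}\mathcal Z$. For $k\le m+1$, split $\{1,\dots,T\}$ into $k$ intervals of length at most $2T/k$. Let $E_k$ be spanned by the sums of the $e_i$ over each of the first $k-1$ intervals. Every $w_j$ is within $h\sqrt{2T/k}$ of $E_k$. Thus (A2) holds if $2h\sqrt{2T/k}\le D_k$ for all $k\le m+1$, and we may take

$$h\sqrt T=B_{m+1}/\sqrt8\ge2^{-\beta}B_m/\sqrt8 .$$

Now (2.1) gives the second term of (1.3).

**The set in part 2.** If $N>K$, the second term of (1.3) is at most the first. If $N\le K$, let $\mathcal Z$ be the centered ball of diameter $D_{2T}$ in $\mathbb R^{2T}$, with $E_k=\{0\}$ for $k\le2T$ and $E_k=\mathbb R^{2T}$ otherwise. These data do not depend on the $e_j$. Apply (2.1) with $h\sqrt T=D_{2T}/2\ge4^{-\beta}D_N/2$. ∎

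**Remark 2.1.** The objective is the smoothed resisting-oracle function of [12, 13]. Keeping a comparator ahead of the points an LMO has revealed is also the idea behind the online lower bound in [14]; see also [15]. What we add is the width calculation: the points $w_j$ span a distance $h\sqrt T$, but their $k$-th width is only of order $h\sqrt{T/k}$.

## 3 A First-Order Primal-Dual Method and Its Analysis

### 3.1 The Method

The method receives a point $y_{\rm in}$ of the active hull and a number $\Delta\ge p(y_{\rm in})-p^*$. Its aim is a gap of at most $7\Delta/8$.

We first normalize. Take $\zeta\in\partial f(Ay_{\rm in})$ and replace $f$ and $g$ by

$$\tfrac8\Delta\big[f(Ay_{\rm in}+x)-f(Ay_{\rm in})-\langle\zeta,x\rangle\big],\qquad \tfrac8\Delta\big[g(y_{\rm in}+y)-g(y_{\rm in})+\langle\zeta,Ay\rangle\big].$$

This multiplies $M$ by $8/\Delta$, and each new oracle call costs one old call. In this section we may therefore assume

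$$y_{\rm in}=0,\qquad f(0)=g(0)=0,\qquad0\in\partial f(0),\qquad\Delta=8,\qquad-8\le p^*\le0.\tag{3.1}$$

In particular, $\mathcal Z\subseteq\mathcal Z^+:=\{z:\operatorname{dist}(z,E_k)\le D_k\text{ for all }k\}$.

By (A1) the conjugate of $g$ is finite everywhere, so $g$ grows superlinearly and (P) has a solution $y^*$. Write $x^*:=Ay^*$. By the subdifferential sum rule, there is $\lambda^*\in\partial f(x^*)$ with $-A^*\lambda^*\in\partial g(y^*)$.

With $C_0$ from Lemma 3.3 and $C_1$ from Proposition 3.1, set

$$q:=\lceil N/K\rceil,\qquad b:=K/m,\qquad h:=B_m/\sqrt m,\qquad\rho:=\max\{C_0D_K,h\},$$

$$r:=(8/M)^{1/(1+\nu)},\qquad R:=48/r,\qquad L:=(2C_1+6145)K .$$

As in [1, 6], the points at which we query $f$ are kept separate from the LMO returns. As in [8], we localize on both the primal and the dual side. There are four ingredients.

**A locator.** A locator maintains a guess $v\in\mathbb R^d$ of $x^*$. A *$\delta$-cut* is a unit vector $a$ with $\langle a,v-x^*\rangle\ge\delta$. The locator changes its guess only when it receives a cut, and it may then call the LMO. We use the locator of Proposition 3.1, which can receive only $O(m)$ $h$-cuts.

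**A contracted objective.** For $t\ge K$ and $\bar x\in\mathbb R^d$, let

$$\phi_{t,\bar x}(x):=\frac1b\Big[(t+b)f\Big(\frac{t\bar x+bx}{t+b}\Big)-tf(\bar x)\Big].$$

This is the contraction device of [17]. The function $\phi_{t,\bar x}$ is convex and at most $f$. It is $(Mm^{-\nu},\nu)$-Hölder smooth, because $b/(t+b)\le1/m$.

**A local search.** For a convex function $\psi$, the procedure $\mathrm{Local}(\psi,v)$ runs $q$ steps of the accelerated level method of [16]. Set $x_0=\tilde x_0=v$. For $j=1,\dots,q$, with $\alpha_j:=2/(j+1)$:

1. Let $l_j$ be the linearization of $\psi$ at $(1-\alpha_j)\tilde x_{j-1}+\alpha_jx_{j-1}$.
2. Let $x_j$ be the projection of $v$ onto $\{x:l_i(x)\le0\text{ for all }i\le j\}$.
3. If $\|x_j-v\|>h$, return the cut $(v-x_j)/\|v-x_j\|$. Otherwise set $\tilde x_j:=(1-\alpha_j)\tilde x_{j-1}+\alpha_jx_j$.

If no cut is returned, the procedure returns the point $\tilde x_q$.

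**A measure on affine functions.** Identify $u=(\lambda,\tau)\in\mathbb R^{d+1}$ with the function $u(x):=\tau-\langle\lambda,x\rangle$. For a finite set $\mathcal A\subseteq\operatorname{dom}g$ and an affine function $H$ of $u$, define

$$\pi(du):=\exp(H(u))\;\mathbf 1\{u(Ay)\le g(y)\ \ \forall y\in\mathcal A\}\;\mathcal N\big(0,(4\rho)^{-2}I\big)(d\lambda)\,d\tau.\tag{3.2}$$

The coefficient of $\tau$ in $H$ will always be positive, so $\pi$ is a finite log-concave measure. Means, covariances and standard deviations of $u(x)$ refer to $\pi$ normalized to a probability measure.

---

**Algorithm 1: Gap Reduction**

**Initialize:** $\mathcal A:=\{0\}$, $t:=t_0:=K$, $\bar x:=0$, $\phi:=\phi_{t,\bar x}$ and $H(u):=K(u(0)+2)$.

**Repeat for $L$ rounds:**

1. Let $v$ be the locator's guess and $\sigma:=\operatorname{sd}(u(v))$. Define the affine function
$$u^+(x):=\mathbb E\,u(x)+\frac{\operatorname{Cov}(u(x),u(v))}{8\sigma}.$$
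2. Use the LMO to find $y\in\arg\min_{y'}\{g(y')-u^+(Ay')\}$. If $g(y)<u^+(Ay)$, add $y$ to $\mathcal A$ and end the round (an *atom round*).
3. Otherwise run $\mathrm{Local}(\phi+u^++4,\,v)$. If it returns a cut, pass the cut to the locator and end the round (a *cut round*).
4. If it returns a point $x$ (an *averaging round*), set $\theta:=1/(48(\sigma+1))$ and update
$$H(u)\leftarrow H(u)+\theta\big(u(x)-u^+(x)-1\big),\qquad\bar x\leftarrow\frac{t\bar x+\theta x}{t+\theta},\qquad t\leftarrow t+\theta .$$
If $t-t_0>b/2$, start a new *block* by setting $t_0\leftarrow t$ and $\phi\leftarrow\phi_{t,\bar x}$.

**Output:** Find convex weights $(w_y)_{y\in\mathcal A}$ that minimize $\sum w_yg(y)+R\|\sum w_yAy-\bar x\|$. Return the better of $\bar y:=\sum w_yy$ and $y_{\rm in}$.

---

FO answers are stored, so a repeated query costs nothing.

### 3.2 Preliminary Lemmas

**Lemma 3.1.** *Let $X$ be a real random variable with a log-concave density and standard deviation $\sigma$.*

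1. *$\mathbb P(X\ge\mathbb EX+a\sigma)\ge1/\mathrm e-a$ for all $a\ge0$.*
2. *If $\sigma\le1/12$, then $\ln\mathbb E\exp(X)\le\mathbb EX+3\sigma^2$.*

*Proof.* Let $X_0:=(X-\mathbb EX)/\sigma$. By [18, Section 5], $\mathbb P(X_0\ge0)\ge1/\mathrm e$, the density of $X_0$ is at most 1, and $\mathbb P(|X_0|>a)\le\mathrm e^{1-a}$. The first two facts give part 1. The third gives $\mathbb E|X_0|^j\le\mathrm e\,j!$, so $\mathbb E\exp(\sigma X_0)\le1+\mathrm e\sigma^2/(1-\sigma)\le1+3\sigma^2$. ∎

**Lemma 3.2.** *Let $G\sim\mathcal N(0,\Sigma)$ and $0\prec\Sigma'\preceq\Sigma$. Suppose that $a_i^\top\Sigma'a_i\le1$ for $i=1,\dots,j$. Then for all vectors $x$ and $c$,*

$$\mathbb E\Big[\mathrm e^{\langle c,G-x\rangle}\,\mathbf 1\{|\langle a_i,G-x\rangle|\le2\ \ \forall i\}\Big]\ge\mathrm e^{-x^\top\Sigma^{-1}x/2}\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}0.95^{\,j}.$$

*Proof.* Substitute $G=x+\xi$. The set $S$ of admissible $\xi$ is symmetric, so averaging over $\pm\xi$ bounds the left side from below by $\mathrm e^{-x^\top\Sigma^{-1}x/2}\,\mathbb P(G\in S)$. The density of $\mathcal N(0,\Sigma)$ is at least $(\det\Sigma'/\det\Sigma)^{1/2}$ times that of $\mathcal N(0,\Sigma')$.

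By Šidák's inequality [19], a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Under $\mathcal N(0,\Sigma')$, each of our slabs has measure at least $0.95$. ∎

The widths enter through the next lemma. Similar determinant bounds appear in the analysis of greedy approximation [10, 21].

**Lemma 3.3.** *There is $C_0\ge1$ such that for all $j\le k$ and $z_1,\dots,z_j\in\mathcal Z^+$,*

$$\ln\det\Big(I+(C_0D_k)^{-2}\sum_{i\le j}z_iz_i^\top\Big)\le\frac k{768}.$$

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum z_iz_i^\top$. At most $k$ of them are nonzero. Since $\dim E_l<l$, we have $\sum_{i\ge l}\mu_i\le\sum_i\operatorname{dist}(z_i,E_l)^2\le kD_l^2$. Taking $l=\lceil i/2\rceil$ and using (A3) gives $\mu_i\le(2k/i)^{1+2\beta}D_k^2$ for $i\le k$. So the left side is at most

$$k\int_0^1\ln\big(1+C_0^{-2}(2/x)^{1+2\beta}\big)\,dx .$$

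The integral tends to zero as $C_0\to\infty$, by dominated convergence. ∎

**Lemma 3.4.** *Let $\psi$ be convex and $(M',\nu)$-Hölder smooth, with $\psi(x^*)\le0$. Then $\mathrm{Local}(\psi,v)$ returns either an $h$-cut or a point $x$ with*

$$\|x-v\|\le h\qquad\text{and}\qquad\psi(x)\le4M'h^{1+\nu}q^{-(1+3\nu)/2}.$$

*Proof.* The polyhedra are nested and contain $x^*$. By the projection inequality, a returned cut is an $h$-cut. If no cut is returned, the same inequality gives $\sum_j\|x_j-x_{j-1}\|^2\le\|x_q-v\|^2\le h^2$. Moreover $\|\tilde x_q-v\|\le h$ by convexity.

Since $l_j\le\psi$ and $l_j(x_j)\le0$, Hölder smoothness yields

$$\psi(\tilde x_j)\le(1-\alpha_j)\psi(\tilde x_{j-1})+M'\alpha_j^{1+\nu}\|x_j-x_{j-1}\|^{1+\nu}.$$

Multiply by $j(j+1)$ and sum over $j$. Using $j(j+1)\alpha_j^{1+\nu}\le4q^{1-\nu}$ and Hölder's inequality, we get $q(q+1)\psi(\tilde x_q)\le4M'q^{3(1-\nu)/2}h^{1+\nu}$. ∎

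### 3.3 The Locator

We start from a Gaussian version of the center-of-gravity method [22].

**Lemma 3.5.** *Let $G\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\varrho^2I$ and $\varrho>0$. For $i=1,\dots,T$, let $v_i$ be the mean of $G$ conditioned on $\langle a_l,G-v_l\rangle\le0$ for all $l<i$. Suppose that $\|a_i\|\le1$, and that some $x$ satisfies $\langle a_i,v_i-x\rangle\ge2\varrho$ for all $i$. Then*

$$T\le\tfrac54\big(x^\top\Sigma^{-1}x+\ln\det(\Sigma/\varrho^2)\big).$$

*Proof.* By Lemma 3.1(1), all $T$ constraints hold with probability at most $(1-1/\mathrm e)^T$. They all hold whenever $|\langle a_i,G-x\rangle|\le2\varrho$ for every $i$. Apply Lemma 3.2 with $c=0$, $\Sigma'=\varrho^2I$ and the vectors $a_i/\varrho$. The claim follows from $\ln\big(0.95/(1-1/\mathrm e)\big)>2/5$. ∎

**Proposition 3.1.** *In both parts of Theorem 1.1, there is a locator that can receive at most $C_1m$ $h$-cuts, where $C_1:=\lceil156C_0^2\rceil$. It makes at most $15m$ LMO calls and no FO calls.*

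*Proof.* **Step 1: merging shallow cuts.** Suppose that a locator can receive at most $T$ $\delta$-cuts. We build from it one that can receive at most $(T+1)J$ $h$-cuts, where $J:=\lceil\delta^2/h^2\rceil$.

Start at the guess $v_0$ of the given locator, and respond to an $h$-cut $a_i$ with $v_{i+1}:=v_i-ha_i$. Each such step lowers $\|v_i-x^*\|^2$ by at least $h^2$. After $J$ steps, the vector $\xi:=v_0-v_J$ therefore satisfies

$$2\langle\xi,v_0-x^*\rangle\ge\delta^2+\|\xi\|^2\ge2\delta\|\xi\|.$$

So $\xi\ne0$, and $\xi/\|\xi\|$ is a $\delta$-cut for $v_0$. Pass it to the given locator and continue from the new guess.

**Step 2: informed methods.** Here $\mathcal Z^+$ is known. Start from $S:=(C_0D_m)^2I$, and add $zz^\top$ to $S$ as long as some $z\in\mathcal Z^+$ has $z^\top S^{-1}z>1$. Each addition more than doubles $\det S$, so by Lemma 3.3 there are fewer than $m$ additions.

Use the guesses of Lemma 3.5 with $\Sigma=S/m$ and $\varrho=C_0D_m/\sqrt m=C_0h$. We have $x^{*\top}\Sigma^{-1}x^*\le m$ and $\ln\det(\Sigma/\varrho^2)\le m/768$. Hence at most $2m$ cuts of depth $2\varrho$ can occur. Step 1 then gives at most $15C_0^2m$ $h$-cuts.

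**Step 3: probing.** From now on the subspaces are unknown. Choose $k\le m$ with $B_m=\sqrt kD_k$, and put $\varrho:=C_0D_k$.

One LMO call gives $g_{\min}:=\min g\le0$. By (3.1) we have $f\ge0$, so $g(y^*)\le0$. For a vector $a$, call the LMO at $\pm\Lambda A^*a$, where $\Lambda:=(1-g_{\min})/\varrho$. Comparing the returns $y_\pm$ with $y^*$ shows that $\pm\langle a,Ay_\pm-x^*\rangle\le\varrho$. Let $\mathrm{Probe}(a)$ be whichever of $Ay_\pm$ has the larger absolute inner product with $a$. Then

$$|\langle a,x^*\rangle|\le|\langle a,\mathrm{Probe}(a)\rangle|+\varrho.\tag{3.3}$$

**Step 4: a growing subspace.** The locator keeps orthonormal vectors $e_1,\dots,e_j$, numbers $\ell_1,\dots,\ell_j$ and a list of linear constraints. Initially $j=0$ and the list is empty. Let $E:=\operatorname{span}\{e_i\}$, and let $P$ and $P^\perp$ be the projectors onto $E$ and $E^\perp$. The guess $v\in E$ is the mean of the centered Gaussian on $E$ with covariance $\Sigma=\sum_i9\ell_i^2e_ie_i^\top$, conditioned on the constraints.

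A $5\varrho$-cut $a$ is processed as follows.

- (i) Let $z:=\mathrm{Probe}(P^\perp a)$. If $|\langle P^\perp a,z\rangle|\le2\varrho$, add the constraint $\langle Pa,\cdot-v\rangle\le0$ and stop. Otherwise go to (ii).
- (ii) Let $\ell:=\|P^\perp z\|$, $e:=P^\perp z/\ell$ and $z':=\mathrm{Probe}(e)$. If $|\langle e,z'\rangle|>2\ell$, replace $z$ by $z'$ and repeat (ii). Otherwise *accept* $z$, append $(e,\ell)$ and return to (i).

On entering (ii) we have $\ell>2\varrho$, and each repetition more than doubles $\ell$. So (ii) ends, because $\mathcal Z$ is bounded. By (3.3), every appended pair satisfies $|\langle e_i,x^*\rangle|\le3\ell_i$.

The Gram determinant of the accepted points is $\prod_i\ell_i^2$. As long as $j\le k$, Lemma 3.3 therefore gives

$$\sum_{i\le j}\ln(\ell_i^2/\varrho^2)\le k/768.\tag{3.4}$$

Each summand exceeds $\ln4$, so $j$ never reaches $k$.

When a constraint is added, (3.3) and $v\in E$ give

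$$\langle Pa,v-x^*\rangle=\langle a,v-x^*\rangle+\langle P^\perp a,x^*\rangle\ge5\varrho-3\varrho=2\varrho .$$

A newly appended coordinate is centered, independent of the others and absent from all earlier constraints. Hence every earlier guess is also the corresponding conditional mean under the current Gaussian. Lemma 3.5 thus applies on the current $E$ with $x=Px^*$. It bounds the number of $5\varrho$-cuts by

$$\tfrac54\big(k+k\ln9+k/768\big)\le5k .$$

Accepting the $i$-th point takes at most $1+\log_2(\ell_i/\varrho)$ probes, and each cut takes one more. By (3.4) there are at most $7k$ probes, hence at most $14k+1\le15m$ LMO calls.

Finally, $(5\varrho)^2/h^2=25C_0^2m/k$. Step 1 gives at most $6k\cdot26C_0^2m/k\le C_1m$ $h$-cuts. ∎

### 3.4 Analysis of Algorithm 1

Our potential is the total mass $W$ of the measure (3.2).

**Lemma 3.6.** *An atom round multiplies $W$ by at most $0.76$. An averaging round multiplies it by at most $\exp(-1/768)$.*

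*Proof.* In an atom round, put $z:=Ay$. The Cauchy–Schwarz inequality gives

$$g(y)<u^+(z)\le\mathbb E\,u(z)+\tfrac18\operatorname{sd}(u(z)).$$

By Lemma 3.1(1), the new constraint removes at least a fraction $1/\mathrm e-1/8>0.24$ of the mass.

Now consider an averaging round. Integrating out $\tau$ shows that the law of $\lambda$ has a log-concave density relative to $\mathcal N(0,(4\rho)^{-2}I)$. By the Brascamp–Lieb inequality [20], such a law has covariance at most $(4\rho)^{-2}I$. Since $\|x-v\|\le h\le\rho$, we obtain $\operatorname{sd}(u(x)-u(v))\le1/4$.

Hence $Y:=u(x)-u^+(x)-1$ satisfies $\operatorname{sd}(Y)\le\sigma+1$ and

$$\mathbb EY=-\frac{\operatorname{Cov}(u(x),u(v))}{8\sigma}-1\le-\frac{\sigma-1/4}8-1\le-\frac{\sigma+1}8 .$$

The round multiplies $W$ by $\mathbb E\exp(\theta Y)$. By Lemma 3.1(2), the logarithm of this factor is at most $-1/384+3/48^2=-1/768$. ∎

**Remark 3.1.** This lemma is the reason for calling the LMO at $u^+$ rather than at the mean of $\pi$. The guess $v$ may be far from the active hull, so $\sigma$ may be large and the weight $\theta$ small. The shift in $u^+$ makes $-\mathbb EY$ grow with $\sigma$, and the progress per round stays constant.

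**Proposition 3.2.** *Let $C_2:=(136C_0)^2$. Suppose that $p(y_{\rm in})-p^*\le\Delta$ and $\Delta\ge C_2\Phi(N,K)$. Then $O(N)$ FO calls and $O(K)$ LMO calls suffice to find a point of the active hull with gap at most $7\Delta/8$.*

*Proof.* We use the normalization (3.1). Steps 1–4 assume $p^*\le-4$, and Step 5 treats the other case.

**Step 1: the parameters.** We claim that

$$4Mm^{-\nu}h^{1+\nu}q^{-(1+3\nu)/2}\le1\qquad\text{and}\qquad8\rho^2R^2\le K.\tag{3.5}$$

The first quantity equals $4MB_m^{1+\nu}(mq)^{-(1+3\nu)/2}$. As $mq\ge N$, it is at most $4\Phi(N,K)\le32/C_2$.

For the second, note that $h\le D_K$ if $m=K$, by (1.4), and that $h/\sqrt K\le B_m/N$ if $m=N$. Since $1+\nu\ge(1+3\nu)/2$, in both cases

$$M(136\rho/\sqrt K)^{1+\nu}\le C_2\Phi(N,K)\le8=Mr^{1+\nu}.$$

So $136\rho\le r\sqrt K$, and the claim follows from $8\cdot48^2<136^2$.

**Step 2: counting calls.** Whenever Local is run, the LMO has certified that $u^+(Ay')\le g(y')$ for all $y'$. Hence $\psi:=\phi+u^++4$ satisfies $\psi(x^*)\le p^*+4\le0$.

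By Lemma 3.4, every cut passed to the locator is an $h$-cut, so there are at most $C_1m$ cut rounds. By the same lemma and (3.5), every averaging round has

$$\phi(x)+u^+(x)\le-3.\tag{3.6}$$

The number of LMO calls is at most $L+15m=O(K)$. Since $\theta\le1/48$, there are at most $1+L/(24b)=O(m)$ blocks, and each needs one value of $f$ to define $\phi$.

If $N\ge K$, the local searches use at most $Lq=O(N)$ FO calls. If $N<K$, then $q=1$ and Local evaluates $\phi$ only at $v$. That query changes only after a cut or at a new block, so there are $O(m)$ distinct queries. The normalization and the final comparison add two FO calls.

**Step 3: a dual inequality.** Consider a block that starts from $(t_0,\bar x_0)$ and has averaging steps $(\theta_i,x_i)$. Its total weight is at most $b/2+1/48\le b$. Hence the pair $(t\bar x,t)$ at its end is a convex combination of $(t_0\bar x_0,t_0)$ and the pairs $(t_0\bar x_0+bx_i,\,t_0+b)$, the latter with weights $\theta_i/b$. The function $(S,t)\mapsto tf(S/t)$ is convex, so

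$$tf(\bar x)\le t_0f(\bar x_0)+\sum_i\theta_i\phi(x_i).$$

By (3.6), each increment of $H(u)$ is at least $\theta(u(x)+\phi(x)+2)$. Summing over all blocks and using $f(0)=0$, we find that at termination

$$H(u)\ge t\,\big(u(\bar x)+f(\bar x)+2\big)\qquad\text{for all }u.\tag{3.7}$$

We claim that

$$f(\bar x)+\min_{y\in\mathcal A}\{g(y)+\langle\lambda,Ay-\bar x\rangle\}\le-1\qquad\text{whenever }\|\lambda\|\le R.\tag{3.8}$$

Suppose that some $\hat\lambda$ violates (3.8), and put $\hat\tau:=\min_{y\in\mathcal A}\{g(y)+\langle\hat\lambda,Ay\rangle\}$. Consider all $u=(\hat\lambda+\xi,\tau)$ with

$$|\langle\xi,Ay\rangle|\le\tfrac12\quad\forall y\in\mathcal A,\qquad\hat\tau-1\le\tau\le\hat\tau-\tfrac12 .$$

These $u$ satisfy the constraints in (3.2), and (3.7) gives $H(u)\ge-t\langle\xi,\bar x\rangle$.

Let $n_1$ and $n_2$ count the atom rounds and the averaging rounds. Apply Lemma 3.2 to the at most $n_1$ nonzero vectors $4Ay$, $y\in\mathcal A$, with $x=\hat\lambda$, $c=-t\bar x$ and

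$$\Sigma=(4\rho)^{-2}I,\qquad\Sigma'=(4\rho)^{-2}\Big(I+\rho^{-2}\sum_{y\in\mathcal A}(Ay)(Ay)^\top\Big)^{-1}.$$

Since $n_1\le L$ and $\rho\ge C_0D_L$, Lemma 3.3 bounds the ratio of the determinants. We obtain

$$W\ge\tfrac12\exp\big(-8\rho^2R^2-L/1536\big)\,0.95^{\,n_1}.$$

On the other hand, the initial mass is $\mathrm e^{2K}/K$, and cut rounds leave $W$ unchanged. Lemma 3.6 gives

$$W\le\mathrm e^{2K}\,0.76^{\,n_1}\,\mathrm e^{-n_2/768}.$$

Compare the two bounds, using (3.5) and $0.76/0.95\le\mathrm e^{-1/768}$. This yields $n_1+n_2\le3072K+L/2$. As $L\le n_1+n_2+C_1K$, we get $L\le(2C_1+6144)K$. This contradicts the choice of $L$ and proves (3.8).

**Step 4: primal recovery.** Put $\bar z:=A\bar y$. By (3.8), the minimax theorem and the convexity of $g$,

$$f(\bar x)+g(\bar y)+R\|\bar z-\bar x\|\le-1.\tag{3.9}$$

We next show that the subgradients of $f$ at $\bar z$ have norm at most $R$. Let $\zeta\in\partial f(x)$, $\zeta'\in\partial f(x')$, and let $e$ be a unit vector. Bounding $f(x-re)$ from above at $x$ and from below at $x'$ gives

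$$r\langle\zeta-\zeta',e\rangle\le f(x)-f(x')-\langle\zeta',x-x'\rangle+Mr^{1+\nu}.$$

Since $Mr^{1+\nu}=8$, it follows that

$$f(x)-f(x')-\langle\zeta',x-x'\rangle\le8\quad\Longrightarrow\quad\|\zeta-\zeta'\|\le16/r=R/3.\tag{3.10}$$

Write $V(x):=f(x)-f(x^*)-\langle\lambda^*,x-x^*\rangle\ge0$. Because $-A^*\lambda^*\in\partial g(y^*)$, all $x$ and $y$ satisfy

$$f(x)+g(y)\ge p^*+V(x)-\langle\lambda^*,Ay-x\rangle.\tag{3.11}$$

At $(x,y)=(0,0)$ this gives $V(0)\le8$, so $\|\lambda^*\|\le R/3$ by (3.10). At $(\bar x,\bar y)$, combined with (3.9), it gives

$$V(\bar x)+\tfrac23R\,\|\bar z-\bar x\|\le7 .$$

In particular $V(\bar x)\le8$ and $\|\bar z-\bar x\|\le r$. So (3.10) applies to the pair $(\bar x,x^*)$ and, by (1.1), to the pair $(\bar z,\bar x)$. Every subgradient at $\bar z$ therefore has norm at most $R$.

It follows that $f(\bar z)\le f(\bar x)+R\|\bar z-\bar x\|$. By (3.9), $p(\bar y)\le-1\le p^*+7$.

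**Step 5: the case $p^*>-4$.** We abort the run and return $y_{\rm in}$ if a step is undefined or if a call count would exceed the bounds of Step 2. When $p^*\le-4$, this never happens. When $p^*>-4$, the point $y_{\rm in}$ already has gap below 4, and the output is never worse than $y_{\rm in}$. ∎

## 4 A Meta Restart Algorithm and the Trade-off Curve

Let $\chi:=2\beta+2$. Two properties of $\Phi$ follow from (A3) and (1.4). For $a\ge1$ and integers $N'\in[N/a,N]$ and $K'\in[K/a,K]$,

$$\Phi(N',K')\le a^{\chi}\,\Phi(N,K),\qquad\text{and}\qquad MD_1^{1+\nu}\le m^{\chi}\,\Phi(N,K).\tag{4.1}$$

The second inequality uses the first term of (1.3) if $m=K$, and the second term if $m=N$.

---

**Algorithm 2: Restarts with Growing Budgets**

**Set:** $\omega:=(8/7)^{1/\chi}$ and $J:=\lceil\log_\omega m\rceil$.

1. Take $\zeta\in\partial f(Ay_0)$, and let $y^{J}$ be the LMO return at $A^*\zeta$.
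2. For $j=J,\dots,1$, obtain $y^{j-1}$ from the procedure of Proposition 3.2, with input $y^j$ and
$$N_j:=\lceil N\omega^{-j}\rceil,\qquad K_j:=\lceil K\omega^{-j}\rceil,\qquad\Delta_j:=C_2(8/7)^j\,\Phi(N,K).$$

**Output:** $y^0$.

---

**Theorem 4.1.** *In both parts of Theorem 1.1, Algorithm 2 makes at most $C_3N$ FO calls and $C_3K$ LMO calls. Its output lies in the active hull and has gap at most $C_2\Phi(N,K)$.*

*Proof.* The point $y^J$ minimizes the lower model $f(Ay_0)+\langle\zeta,A(y-y_0)\rangle+g(y)$ of $p$. By (1.1) and (4.1),

$$p(y^J)-p^*\le MD_1^{1+\nu}\le\Delta_J .$$

By (4.1) we also have $\Delta_j\ge C_2\Phi(N_j,K_j)$. Proposition 3.2 and induction give $p(y^j)-p^*\le\Delta_j$ for all $j$.

Since $\omega^j\le2m$ for $j\le J$, we have $N_j\le3N\omega^{-j}$ and $K_j\le3K\omega^{-j}$. Summing these geometric series bounds the numbers of calls. ∎

*Proof of Theorem 1.1.* The lower bounds are Theorem 2.1. For the upper bounds, suppose first that $m\ge C_3$. Run Algorithm 2 with $\lfloor N/C_3\rfloor$ and $\lfloor K/C_3\rfloor$. By (4.1), the gap is at most $C_2(2C_3)^\chi\Phi(N,K)$. If $m<C_3$, run only its first step. That step makes one call to each oracle and has gap at most $MD_1^{1+\nu}\le C_3^\chi\Phi(N,K)$. ∎

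We now specialize to power-law widths.

**Corollary 4.1.** *Let $D_k=Dk^{-s}$ with $s\ge0$, and let $\kappa:=MD^{1+\nu}/\varepsilon\ge1$. Define*

$$K^*:=\kappa^{\frac2{(1+\nu)(1+2s)}},\qquad N^*:=\kappa^{\frac1{\nu+(1+\nu)\max\{s,1/2\}}}.$$

*The following statements about deterministic methods hold up to factors that depend only on $s$.*

1. *If $s\le1/2$ or $\nu=1$, accuracy $\varepsilon$ can be guaranteed if and only if $N\gtrsim N^*$ and $K\gtrsim K^*$.*
2. *If $s>1/2$ and $\nu<1$, it can be guaranteed if and only if*
$$N\gtrsim N^*,\qquad K\gtrsim K^*,\qquad N^{1+3\nu}K^{(2s-1)(1+\nu)}\gtrsim\kappa^2 .$$
*No method achieves both $N=O(N^*)$ and $K=O(K^*)$ as $\kappa\to\infty$.*
3. *An informed method can guarantee it if and only if $N\gtrsim\kappa^{2/(1+3\nu+2s(1+\nu))}$ and $K\gtrsim K^*$.*

*Proof.* We ask when each term of (1.3) is $O(\varepsilon)$. The first term gives $K\gtrsim K^*$.

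For uninformed methods, $B_m=Dm^{-\max\{s-1/2,\,0\}}$. The second term of (1.3) is the larger of its values at $m=N$ and at $m=K$. The value at $m=N$ gives $N\gtrsim N^*$. For $s>1/2$, the value at $m=K$ gives the product condition, which holds with equality at $N=K=N^*$.

If $\nu=1$ and $s>1/2$, then $N^*=K^*$, so the product condition is redundant. If $\nu<1$ and $s>1/2$, it forces $K\gtrsim N^*$ whenever $N=O(N^*)$, and $N^*/K^*$ is a positive power of $\kappa$.

For informed methods, $B_m=Dm^{-s}$, and the second term of (1.3) is at most the first when $N\ge K$. This gives part 3. ∎

**Remark 4.1.** Under a diameter bound alone, (1.2) shows that one never needs more FO calls than LMO calls, up to constants. With decaying widths the order can reverse: $N^*/K^*\to\infty$ exactly when $\nu<1$ and $s>\nu/(1+\nu)$. For $0<s\le1/2$, the decay lowers the LMO count but leaves the FO count of uninformed methods unchanged.

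**Remark 4.2.** Our results concern oracle calls only. Algorithm 1 uses exact means and covariances of explicit log-concave measures, and we make no claim about its arithmetic cost. Like the method of [1], it may query $f$ outside $\mathcal Z$. The lower bound for the second term of (1.3) is proved for deterministic methods, and we leave the randomized complexity open.
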